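# Fixed Point and Ergodic Theorems for *G*-Nonexpansive Mappings with Convex Edge Sets, and a Characterization of the Fixed Point Property on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study *G*-nonexpansive self-mappings of a closed convex subset $C$ of a Hilbert space. The edge set is convex and contains the diagonal, and no point is assumed to be adjacent to its image. When the edge set is closed and $C$ is bounded with nonempty interior, we determine exactly which graphs have the fixed point property. All *G*-nonexpansive mappings have fixed points if and only if $G$ is weakly connected. All uniformly continuous ones do if and only if the closed cone generated by the edge directions spans a subspace of finite codimension. The main tool is a norm, determined by the graph, in which every *G*-nonexpansive mapping of a weakly connected graph is nonexpansive. For weakly connected graphs we also prove two convergence theorems that hold from every starting point: Baillon's ergodic theorem for continuous mappings with a fixed point, and weak convergence of a parallel algorithm for uniformly continuous mappings with a common fixed point. Halpern's iteration, in contrast, can diverge even in the plane.

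**Keywords:** *G*-nonexpansive mapping; monotone nonexpansive mapping; fixed point property; nonlinear ergodic theorem; parallel algorithm

**MSC:** 47H10; 47H09; 47H07; 47H25

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The directed graph $G$ has vertex set $C$, and its edge set $E(G)$ contains every pair $(s,s)$. A mapping $\Theta:C\to C$ is *$G$-nonexpansive* if
$$(s,t)\in E(G)\ \Longrightarrow\ (\Theta s,\Theta t)\in E(G)\ \text{ and }\ \|\Theta s-\Theta t\|\le\|s-t\|.$$
Its fixed point set is $F(\Theta)$. A *path* is a finite chain of edges, each traversed in either direction. The graph is *weakly connected* if any two vertices are joined by a path. The basic example is
$$E(G)=\{(s,t)\in C\times C: t-s\in P\}, \tag{1}$$
where $P$ is a closed convex cone, not necessarily pointed. This edge set is closed and convex, and its $G$-nonexpansive mappings are called *monotone nonexpansive*.

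For contractions the role of the graph is understood. In 2008, Jachymski [1], extending work of Ran and Reurings [2], showed that weak connectedness is exactly what the contraction principle requires for orbitally continuous $G$-contractions. It is natural to ask the same question about Browder's fixed point theorem [3] and Baillon's ergodic theorem [4] for nonexpansive mappings.

In 2015, Tiammee et al. [5] obtained a Browder-type theorem for convex edge sets under their Property G. That property makes each point adjacent to a whole neighborhood, so the mappings concerned are nonexpansive in the ordinary sense. Bin Dehaish and Khamsi [6] and Alfuraidan and Shukri [7] treated orders and transitive graphs. All these theorems assume that some point is adjacent to its image. Espínola and Wiśnicki [8] showed that, for orders on weakly compact sets, this assumption already gives a fixed point by a Knaster–Tarski argument, with no use of nonexpansiveness.

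Convergence theorems in this area carry a similar hypothesis; see, for instance, [9]. In 2022, Suantai et al. [10] combined the hybrid projection method with the selection rule of Anh and Hieu [11], as follows.

> **Algorithm 1** ([10], Algorithm 6). Take $s_1\in C$, $Q_1=C$ and $\alpha_n^i\in[0,1]$.
>
> (STEP 1) Put $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$ for $i=1,\dots,N$.
>
> (STEP 2) Let $\bar t_n$ be one of the $t_n^i$ farthest from $s_n$.
>
> (STEP 3) Put $C_n=\{v\in C:\|\bar t_n-v\|\le\|s_n-v\|\}$ and, for $n\ge2$, $Q_n=\{v\in Q_{n-1}:\langle s_1-s_n,s_n-v\rangle\ge0\}$.
>
> (STEP 4) Put $s_{n+1}=P_{C_n\cap Q_n}s_1$ and repeat.

Their theorem assumes that $E(G)$ is convex, that a common fixed point exists, and that every iterate is adjacent to every common fixed point.

In this work, we show that convexity of $E(G)$ allows the existence and weak convergence theory to be built without such adjacency hypotheses. Theorem 1 constructs, for a weakly connected graph, one norm in which all its $G$-nonexpansive mappings are nonexpansive. Theorem 2 is Browder's theorem for continuous mappings when, in addition, $E(G)$ is closed. Our main result, Theorem 3, characterizes the closed convex edge sets with the fixed point property on a bounded $C$ with nonempty interior. For the graph (1) it gives the following statement.

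*Every continuous monotone nonexpansive self-mapping of the closed unit ball has a fixed point if and only if $P-P$ has finite codimension in $H$.*

The case $P=H$ is Browder's theorem for the ball. The case $P=\{0\}$ is Brouwer's theorem together with Kakutani's counterexample [12]. Theorems 4 and 5 are the ergodic theorem and the convergence theorem for a parallel algorithm.

Several ingredients are classical. Chain metrics were used for ordered contractions by Turinici [13], and Lemma 1 is related to the theorem of Capraro and Fritz [14] that convex metrics come from norms. The category argument is the usual one for generating cones [15]. We also use Edelstein's asymptotic centers [16], Opial's uniqueness argument [17], Bruck's idea of asymptotic affinity [18,19] and Maurey's sampling argument [20]. The Banach space ergodic theorems of [18,19] do not apply directly, since our norm need be neither smooth nor uniformly convex.

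## 2. Main Results

We use three conditions. The first is assumed throughout, and the others only where stated.

- **(C1)** $E(G)$ is convex.
- **(C2)** $E(G)$ is closed in $H\times H$.
- **(C3)** $G$ is weakly connected.

Topological terms refer to the Hilbert norm unless another norm is named. For a convex cone $K\ni0$ and $v\in K-K$, define
$$\|v\|_K^2=\inf\{2\|a\|^2+2\|b\|^2:\ v=a-b,\ a,b\in K\}.$$
This is a norm on the subspace $K-K$. It satisfies $\|v\|\le\|v\|_K$, and $\|v\|_K\le\sqrt2\|v\|$ when $v\in K\cup(-K)$. Moreover, for $v,w\in K-K$ and $\lambda\in[0,1]$,
$$\|\lambda v+(1-\lambda)w\|_K^2\le\lambda\|v\|_K^2+(1-\lambda)\|w\|_K^2-\lambda(1-\lambda)\|v-w\|^2. \tag{2}$$
Indeed, write $v=a-b$ and $w=a'-b'$. Apply the corresponding Hilbert space identity to $a,a'$ and to $b,b'$, and use $2\|a-a'\|^2+2\|b-b'\|^2\ge\|v-w\|^2$. Note that the last term of (2) carries the Hilbert norm.

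From now on,
$$B=\{t-s:(s,t)\in E(G)\},\qquad K=\bigcup_{\lambda>0}\lambda B.$$
The set $B$ is convex and contains $0$, so $K$ is a convex cone. Under (C3) we have $C-C\subseteq K-K$.

**Lemma 1.** *Let $\Theta$ be $G$-nonexpansive, and let $x,y\in C$ satisfy $y-x=a-b$ with $a,b\in K$. There are $w\in C$ and numbers $\varepsilon_n\in(0,1)$ tending to $0$ such that the points $x_n=(1-\varepsilon_n)x+\varepsilon_nw$ and $y_n=(1-\varepsilon_n)y+\varepsilon_nw$ satisfy*
$$\Theta y_n-\Theta x_n=a_n-b_n\quad\text{with } a_n,b_n\in K,\ \|a_n\|\le\|a\|,\ \|b_n\|\le\|b\|.$$

**Proof.** For a sufficiently large $\lambda$ there are edges $(u,u')$ and $(v,v')$ with $a=\lambda(u'-u)$ and $b=\lambda(v'-v)$. Put
$$w=\tfrac12(u+v'),\qquad w'=\tfrac12(u'+v'),\qquad w''=\tfrac12(u'+v).$$
By (C1), $(w,w')$ and $(w'',w')$ are edges. Their differences are $a/(2\lambda)$ and $b/(2\lambda)$, so $w''-w=(y-x)/(2\lambda)$.

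Define $\varepsilon=\varepsilon_n$ by $\varepsilon/(2\lambda)=(1-\varepsilon)/n$. For $0\le j\le n$ put
$$c_j=x+\tfrac jn(y-x),\qquad z_j=(1-\varepsilon)c_j+\varepsilon w,\qquad z_j'=(1-\varepsilon)c_j+\varepsilon w'.$$
Then $z_0=x_n$, $z_n=y_n$ and $z_{j+1}=(1-\varepsilon)c_j+\varepsilon w''$ for $j<n$. By (C1), $(z_j,z_j')$ and $(z_{j+1},z_j')$ are edges, of lengths at most $\|a\|/n$ and $\|b\|/n$. We may therefore take
$$a_n=\sum_{j<n}(\Theta z_j'-\Theta z_j),\qquad b_n=\sum_{j<n}(\Theta z_j'-\Theta z_{j+1}).\qquad\square$$

**Theorem 1.** *Assume (C3). Every $G$-nonexpansive mapping $\Theta$ satisfies*
$$\|\Theta x-\Theta y\|_K\le\|x-y\|_K\qquad(x,y\in C).$$
*If (C2) also holds, bounded subsets of $C$ have finite $\|\cdot\|_K$-diameter. If, in addition, $C$ has an interior point, then $\|\cdot\|_K$ is an equivalent uniformly convex norm on $H$, and all $G$-nonexpansive mappings are Lipschitz with a common constant.*

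**Proof.** **Claim 1:** $\Theta$ is $\|\cdot\|_K$-nonexpansive. Write $y-x=a-b$ with $a,b\in K$, and apply Lemma 1. Join $x$ to $w$ by a path, of total length $\ell$ say. By (C1), the homothety with center $x$ and ratio $\varepsilon_n$ turns it into a path from $x$ to $x_n$. Applying $\Theta$ to this path gives $\|\Theta x-\Theta x_n\|_K\le\sqrt2\,\varepsilon_n\ell\to0$. The same holds for $y$. Hence $\|\Theta y-\Theta x\|_K^2\le2\|a\|^2+2\|b\|^2$, and we take the infimum over $a,b$.

**Claim 2:** Under (C2), bounded sets have finite $\|\cdot\|_K$-diameter. For large $n$, the set
$$B_n=\{t-s:(s,t)\in E(G),\ \|s\|,\|t\|\le n\}$$
is weakly compact and convex, and contains $0$. The sets $U_n=n(B_n-B_n)$ are closed, convex, symmetric and $\|\cdot\|_K$-bounded, and they cover $K-K$.

Let $D\subseteq C$ be nonempty, bounded, closed and convex. Then $W=D-D$ is closed and is covered by the $U_n$. By Baire's theorem, some $U_n$ contains a relative neighborhood of a point $w_0\in W$. Since $W$ is bounded, there is $\tau\in(0,1)$ such that $(1-\tau)w_0\pm\tau v\in U_n$ for all $v\in W$. Thus $\tau W\subseteq U_n$, which proves the claim.

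If $D$ is a ball, this shows that $K-K=H$ and that the two norms are equivalent. Uniform convexity then follows from (2). $\square$

**Lemma 2.** *Let $J\ni0$ be a convex cone, and let $D$ be a nonempty closed convex set with $D-D\subseteq J-J$. Let $S:D\to D$ be $\|\cdot\|_J$-nonexpansive. Then, for $x,y\in D$,*
$$\Big\|S\Big(\frac{x+y}2\Big)-\frac{Sx+Sy}2\Big\|^2\le\frac14\big(\|x-y\|_J^2-\|Sx-Sy\|_J^2\big). \tag{3}$$
*If $S$ is continuous and has an orbit of finite $\|\cdot\|_J$-diameter, then $F(S)$ is nonempty, closed and convex.*

**Proof.** With $m=(x+y)/2$, apply (2) to $v=Sx-Sm$, $w=Sm-Sy$ and $\lambda=1/2$. This gives (3).

For the given orbit, put $f(z)=\limsup_n\|z-S^nx\|_J^2$. Then $f(Sz)\le f(z)$, and (2) gives
$$\tfrac14\|z-z'\|^2\le\tfrac12f(z)+\tfrac12f(z')-\inf_Df .$$
Hence all minimizing sequences of $f$ converge to one point $p\in D$. If $\{z_k\}$ is minimizing, so is $\{Sz_k\}$, and continuity yields $Sp=p$. The set $F(S)$ is closed by continuity and midpoint convex by (3). $\square$

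**Theorem 2.** *Assume (C2) and (C3). If a continuous $G$-nonexpansive mapping has a bounded orbit, its fixed point set is nonempty, closed and convex. If $C$ is bounded, every commuting family of continuous $G$-nonexpansive mappings has a common fixed point.*

**Proof.** The first assertion follows from Theorem 1 and Lemma 2. For the second, the common fixed point set of any finite subfamily is invariant under the whole family. By induction and Lemma 2, all these sets are nonempty, closed and convex. They have a common point because $C$ is weakly compact. $\square$

For the converse direction we need a mapping in which each coordinate depends only on later ones, and which has no fixed point even up to a summable error.

**Lemma 3.** *There is a $5$-Lipschitz mapping $\Phi:\ell_2\to\ell_2$ such that, for all $v,w\in\ell_2$ and $n\ge1$,*
$$\|\Phi(v)\|\le\tfrac12,\qquad |\Phi_n(v)-\Phi_n(w)|\le5\sum_{j>n}|v_j-w_j|,\qquad v-\Phi(v)\notin\ell_1. \tag{4}$$

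**Proof.** Let $c_n=1/(8n)$, so that $\|c\|\le1/4$. Let $\chi$ equal $1$ on $[0,1/8]$, equal $0$ on $[1/4,\infty)$, and be affine in between. Put
$$\tau_n(v)=\Big(\sum_{j>n}v_j^2\Big)^{1/2},\qquad \Phi_n(v)=\chi(\tau_n(v))\,(c_n+v_{n+1}).$$
The vector $\Phi(v)$ is supported on the final segment $I(v)=\{n:\tau_n(v)<1/4\}$. On this segment the sequence $(c_n+v_{n+1})$ has norm at most $1/2$. This gives the first property.

Given $v$ and $w$, we may suppose that $I(w)\subseteq I(v)$. Since $\chi$ is $8$-Lipschitz, the identity
$$\Phi_n(v)-\Phi_n(w)=\big(\chi(\tau_n(v))-\chi(\tau_n(w))\big)(c_n+v_{n+1})+\chi(\tau_n(w))(v_{n+1}-w_{n+1})$$
gives $\|\Phi(v)-\Phi(w)\|\le5\|v-w\|$. The second property follows because $\Phi_n$ ignores the first $n$ coordinates.

Finally, $v_n-\Phi_n(v)=v_n-v_{n+1}-c_n$ for all large $n$. The partial sums of this sequence tend to $-\infty$. $\square$

We now state the main theorem. Here $\overline K$ is the closure of $K$, and codimension is meant algebraically.

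**Theorem 3.** *Assume (C2), and let $C$ be bounded with nonempty interior. Put $Y=\overline K-\overline K$.*

*(a) Every $G$-nonexpansive self-mapping of $C$ has a fixed point if and only if $G$ is weakly connected.*

*(b) Every uniformly continuous $G$-nonexpansive self-mapping of $C$ has a fixed point if and only if $Y$ has finite codimension in $H$. When $C$ is a ball, "uniformly continuous" may be replaced by "continuous".*

*(c) If $Y$ has infinite codimension, there is a Lipschitz $G$-nonexpansive mapping $\Theta:C\to C$ without fixed points such that $\|\Theta s-\Theta t\|\le\frac14\|s-t\|$ on every edge.*

**Proof.** After a translation and a dilation, $C$ contains the closed ball of radius $2$ about $0$, and $\|x\|\le M$ on $C$. If $C$ is a ball, we center it at $0$. The set
$$U=\{a-b:\ a,b\in\overline K,\ \|a\|,\|b\|\le1\}$$
is weakly compact, convex and symmetric, and its positive multiples cover $Y$. The proof consists of five claims.

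**Claim 1:** Assertion (a) holds. If $G$ is weakly connected, every $G$-nonexpansive mapping is continuous by Theorem 1 and has a fixed point by Theorem 2. Otherwise, choose a component $D$ of $G$ and points $p\in D$, $q\in C\setminus D$. The mapping equal to $q$ on $D$ and to $p$ elsewhere is $G$-nonexpansive and has no fixed point.

**Claim 2:** If $\Theta$ is continuous and $G$-nonexpansive, then for $x,y\in C$,
$$y-x\in Y\ \Longrightarrow\ \Theta y-\Theta x\in Y\ \text{ and }\ \|\Theta y-\Theta x\|_{\overline K}\le\|y-x\|_{\overline K}. \tag{5}$$
Write $y-x=a-b$ with $a,b\in\overline K$. For $0<t<1$, choose $a_t,b_t\in K$ within $1-t$ of $ta$ and $tb$. The point $y_t=tx+a_t-b_t$ is within $2(1-t)$ of $ty$, so it lies in $C$.

Apply Lemma 1 to $tx$ and $y_t$, let $n\to\infty$, and then let $t\to1$. Bounded sequences in $\overline K$ have weak cluster points in $\overline K$. By continuity of $\Theta$, we obtain $\Theta y-\Theta x=a'-b'$ with $a',b'\in\overline K$, $\|a'\|\le\|a\|$ and $\|b'\|\le\|b\|$. This proves (5).

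**Claim 3:** Finite codimension is sufficient in (b). Let $L$ be a finite-dimensional algebraic complement of $Y$, with closed unit ball $B_L$. The set $U+B_L$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a closed ball of some radius $\varepsilon>0$ about $0$. Since $Y\cap L=\{0\}$, every $v\in Y$ with $\|v\|\le\varepsilon$ lies in $U$. Hence $Y$ is closed, and $\|\cdot\|_{\overline K}$ is an equivalent norm on $Y$.

Let $\pi$ be the orthogonal projection onto $Y^\perp$. The set $\pi C$ is finite-dimensional, compact and convex. By (5), the formula $\widehat\Theta(\pi x)=\pi\Theta x$ defines a self-mapping of $\pi C$. We show that it is continuous.

If $C$ is a ball, then $\pi C\subseteq C$ and $\widehat\Theta$ is a restriction of $\pi\Theta$. For general $C$, let $\omega$ be the modulus of uniform continuity of $\Theta$, and suppose that $\|\pi x-\pi y\|\le t$ with $0<t<1$. The points
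$$x'=(1-t)x,\qquad y'=(1-t)\big(y+\pi(x-y)\big)$$
belong to $C$ and have the same projection. They are within $(M+1)t$ of $x$ and $y$, respectively. Thus $\|\widehat\Theta(\pi x)-\widehat\Theta(\pi y)\|\le2\omega((M+1)t)$.

By Brouwer's theorem, $\widehat\Theta$ has a fixed point $\xi$. The set $D=C\cap\pi^{-1}(\xi)$ is nonempty, bounded, closed, convex and $\Theta$-invariant. By (5) and Lemma 2 with $J=\overline K$, it contains a fixed point of $\Theta$.

It remains to prove (c), which also gives necessity in (b). If $Y$ is closed and has infinite codimension, take an orthonormal sequence $\{e_n\}$ in $Y^\perp$ and put
$$\Theta x=\sum_n\Phi_n\big((\langle e_j,x\rangle)_j\big)e_n .$$
This Lipschitz mapping takes equal values at the two ends of each edge, and it has no fixed point by (4). So we assume from now on that $Y$ is not closed. Define
$$\sigma(e)=\sup\{|\langle e,a\rangle|:\ a\in\overline K,\ \|a\|\le1\}.$$

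**Claim 4:** For each finite-dimensional subspace $L\subseteq K-K$ and each $\varepsilon>0$, there is a unit vector $e\in(K-K)\cap L^\perp$ with $\sigma(e)<\varepsilon$.

The space $(K-K)\cap L^\perp=(I-P_L)(K-K)$ is dense in $Z=\overline Y\cap L^\perp$. If the claim fails, then $\sigma(e)\ge\varepsilon\|e\|$ on $Z$. The closed convex set $(I-P_L)U\subseteq Z$ has support function at least $\sigma$ on $Z$. By separation, it contains the ball of radius $\varepsilon$ in $Z$. This set lies in $Y$, so $Z\subseteq Y$. Hence $\overline Y=Z+L\subseteq Y$, a contradiction.

**Claim 5:** Assertion (c) holds when $Y$ is not closed. Put $\theta=1/(2M)\le1/4$ and $B_0=\theta B$. By (C2), $B_0$ is closed and convex. It contains $0$ and lies in the unit ball. Furthermore,
$$\|z\|\le1,\ \beta\in B_0\ \Longrightarrow\ (z,z+\beta)\in E(G). \tag{6}$$
To see this, let $\beta=\theta(t-s)$ for an edge $(s,t)$. The point $z'=(z-\theta s)/(1-\theta)$ has norm at most $2$, and $(z,z+\beta)=\theta(s,t)+(1-\theta)(z',z')$.

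Using Claim 4, choose inductively orthonormal vectors
$$e_n=\lambda_n(\beta_n-\beta_n'),\qquad \lambda_n>0,\quad\beta_n,\beta_n'\in B_0,$$
such that
$$\sigma(e_n)\le\varepsilon_n:=\frac{2^{-n}}{40M(1+\lambda_1+\dots+\lambda_{n-1})}.$$
Let $p_n$ and $q_n$ be the metric projections of $e_n$ and $-e_n$ onto $\overline K$. Since $\|p_n\|^2=\langle e_n,p_n\rangle$, we have $\|p_n\|\le\varepsilon_n$, and likewise $\|q_n\|\le\varepsilon_n$. The projection inequalities give
$$0\le\langle e_n+q_n,a\rangle\le\langle p_n+q_n,a\rangle\qquad(a\in K). \tag{7}$$
Put $h_n=5\sum_{j>n}(p_j+q_j)$. The choice of $\varepsilon_j$ yields
$$\sum_n\lambda_n\|h_n\|\le10\sum_j\varepsilon_j\sum_{n<j}\lambda_n\le\frac1{4M}. \tag{8}$$
Define bounded linear operators $V:H\to\ell_2$ and $A:H\to H$, and a mapping $\Theta$, by
$$Vx=(\langle e_n+q_n,x\rangle)_n,\qquad Ax=\sum_n\lambda_n\langle h_n,x\rangle(\beta_n+\beta_n'),\qquad \Theta x=\sum_n\Phi_n(Vx)e_n+Ax .$$
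Then $\Theta$ is Lipschitz. By (4) and (8), $\|\Theta x\|\le1$ on $C$, so $\Theta$ maps $C$ into itself.

Let $(s,t)$ be an edge, $a=t-s$ and $d_n=\Phi_n(Vt)-\Phi_n(Vs)$. By (4) and (7), $|d_n|\le\langle h_n,a\rangle$. Hence all coefficients in
$$\Theta t-\Theta s=\sum_n\lambda_n\Big[(\langle h_n,a\rangle+d_n)\beta_n+(\langle h_n,a\rangle-d_n)\beta_n'\Big]$$
are nonnegative. By (8), their sum is at most $\|a\|/(2M)\le1$. Therefore $\Theta t-\Theta s\in B_0$, and its norm is at most $\|a\|/4$. By (6), $(\Theta s,\Theta t)$ is an edge.

Finally, suppose that $\Theta x=x$, and put $v=Vx$. Then
$$v_n-\Phi_n(v)=\langle e_n,Ax\rangle+\langle q_n,x\rangle.$$
Since $\beta_k+\beta_k'\in K$, we have $|\langle e_n,\beta_k+\beta_k'\rangle|\le2\varepsilon_n$ for every $k$. By (8), $|v_n-\Phi_n(v)|\le(\frac12+M)\varepsilon_n$. Thus $v-\Phi(v)\in\ell_1$, contrary to (4). $\square$

**Corollary 1.** *Let $C$ be the closed unit ball and $P$ a closed convex cone. All monotone nonexpansive self-mappings of $C$ have fixed points if and only if $P-P=H$. All continuous ones do if and only if $P-P$ has finite codimension.*

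**Proof.** For the graph (1) we have $K=P$, and weak connectedness implies $P-P=H$. Conversely, let $P-P=H$. Interior points $x,y$ with $y-x=a-b$, $a,b\in P$, are joined by alternating steps $a/n$ and $-b/n$ for large $n$. For a unit vector $x$, some $a\in P\cup(-P)$ satisfies $\langle x,a\rangle<0$, so $x$ is adjacent to an interior point. Thus $G$ is weakly connected. Both assertions now follow from Theorem 3. $\square$

We turn to convergence. The Hilbert distance between two orbits need not be monotone, but it still has a limit.

**Lemma 4.** *Assume (C3). Let $S_1,S_2,\dots$ be $G$-nonexpansive, and let $x_{n+1}=S_nx_n$ and $y_{n+1}=S_ny_n$. Then $\lim_n\|x_n-y_n\|$ exists.*

**Proof.** Consider two edges $(u_n,u_n')$ and $(v_n,v_n')$ whose endpoints evolve by the same recursion. Put $a_n=u_n'-u_n$ and $b_n=v_n'-v_n$. By Theorem 1, the sequences $\|u_n-v_n\|_K$ and $\|u_n'-v_n'\|_K$ are nonincreasing, hence convergent.

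For $m>n$ put $S=S_{m-1}\cdots S_n$. By (3), there are $\eta_n\to0$, independent of $m$, such that
$$\Big\|S\Big(\frac{u_n+v_n}2\Big)-\frac{u_m+v_m}2\Big\|\le\eta_n,\qquad \Big\|S\Big(\frac{u_n'+v_n'}2\Big)-\frac{u_m'+v_m'}2\Big\|\le\eta_n .$$
By (C1), the two midpoints at time $n$ form an edge, which $S$ does not lengthen. Hence $\|a_m+b_m\|\le\|a_n+b_n\|+4\eta_n$, and so $\|a_n+b_n\|$ converges. Since $\|a_n\|$ and $\|b_n\|$ are nonincreasing, $\langle a_n,b_n\rangle$ converges too.

Now join $x_1$ to $y_1$ by a path and let its vertices evolve. Then $x_n-y_n$ is a fixed signed sum of edge differences, all of whose inner products converge. $\square$

The next lemma replaces the demiclosedness principle. Inequality (3) cannot simply be iterated, because it uses the norm $\|\cdot\|_K$ and controls the error only in the Hilbert norm. We avoid this difficulty by forming midpoints at random times.

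**Lemma 5.** *Assume (C3). Let $\Theta$ be continuous and $G$-nonexpansive, let $p\in F(\Theta)$ and $r\geq 0$, and put $D=\{x\in C:\|x-p\|_K\le r\}$. Suppose that $z\in C$ and that finitely supported probability measures $\nu_n$ on $D$ satisfy*
$$\int\Theta^mx\,d\nu_n(x)\rightharpoonup z\quad(n\to\infty)\qquad\text{for every integer }m\ge0.$$
*Then $\Theta z=z$.*

**Proof.** The set $D$ is convex and $\Theta$-invariant, and lies within distance $r$ of $p$. Fix $k\ge1$ and $\varepsilon>0$. Write $L_l=1+M_{l+1}+\dots+M_k$ for $0\le l\le k$. Choose the positive integers $M_k,\dots,M_1$, in this order, so that
$$r\sqrt{L_l/M_l}\le\varepsilon/k\qquad(1\le l\le k).$$
By Mazur's lemma in $H^{L_0+1}$, some finite convex combination $\nu$ of the $\nu_n$ satisfies $\|\int\Theta^m\,d\nu-z\|\le\varepsilon$ for $0\le m\le L_0$.

Generation $0$ consists of $2^k$ independent samples from $\nu$. Let $\rho_1,\dots,\rho_k$ be independent of each other and of the samples, with $\rho_l$ uniform on $\{0,\dots,M_l-1\}$. To obtain generation $l$, apply $\Theta^{\rho_l}$ to generation $l-1$, split it into consecutive pairs, and replace each pair by its midpoint. Generation $k$ is a single point $w\in D$.

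Fix $m\in\{0,1\}$ and put $\tau_l=m+\rho_{l+1}+\dots+\rho_k\le L_l$. Let $A_l$ be the average of $\Theta^{\tau_l}x$ over the points $x$ of generation $l$. Then $A_k=\Theta^mw$. Since $\tau_0$ is independent of the samples, the variance bound for their mean gives
$$\mathbb E\|A_0-z\|\le\varepsilon+r2^{-k/2}.$$

For a pair $x,y$ of generation $l-1$, the numbers $d_j=\|\Theta^jx-\Theta^jy\|_K^2$ are nonincreasing and lie in $[0,4r^2]$. The vector $A_l-A_{l-1}$ is the average over such pairs of
$$\Theta^{\tau_l}\Big(\frac{\Theta^{\rho_l}x+\Theta^{\rho_l}y}2\Big)-\frac{\Theta^{\tau_l+\rho_l}x+\Theta^{\tau_l+\rho_l}y}2 .$$
By (3), the squared norm of this expression is at most $(d_{\rho_l}-d_{\rho_l+L_l})/4$. The pair is independent of $\rho_l$, and
$$\frac1{M_l}\sum_{j=0}^{M_l-1}(d_j-d_{j+L_l})=\frac1{M_l}\sum_{j=0}^{L_l-1}(d_j-d_{j+M_l})\le\frac{4r^2L_l}{M_l}.$$
Thus $\mathbb E\|A_l-A_{l-1}\|\le\varepsilon/k$. Summing over $l$ and over $m\in\{0,1\}$ gives
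$$\mathbb E\big(\|w-z\|+\|\Theta w-z\|\big)\le4\varepsilon+2r2^{-k/2}.$$
As $k$ and $\varepsilon$ are arbitrary, there are points $w_j\to z$ with $\Theta w_j\to z$. Continuity gives $\Theta z=z$. $\square$

**Theorem 4.** *Assume (C3), and let $\Theta$ be a continuous $G$-nonexpansive mapping with a fixed point. For every $s\in C$, the means $\frac1n\sum_{j=0}^{n-1}\Theta^js$ converge weakly to a fixed point of $\Theta$.*

**Proof.** By Theorem 1, the orbit lies in a set $D$ as in Lemma 5. Let $\nu_n$ be the empirical measure of its first $n$ terms. For fixed $m$, the integral $\int\Theta^m\,d\nu_n$ differs from the $n$th mean by $O(1/n)$. Lemma 5, applied along subsequences, shows that every weak cluster point of the means is a fixed point.

Let $p$ and $q$ be two such points. By Lemma 4, $\|\Theta^ns-p\|$ and $\|\Theta^ns-q\|$ converge. Hence $\langle\Theta^ns,p-q\rangle$ converges. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. $\square$

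The same lemmas apply to the parallel part of Algorithm 1.

> **Algorithm 2.** Take $s_1\in C$, $\alpha\in(0,1/2]$ and $\alpha_n^i\in[\alpha,1-\alpha]$.
>
> (STEP 1) Put $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$ for $i=1,\dots,N$.
>
> (STEP 2) Let $s_{n+1}$ be one of the $t_n^i$ farthest from $s_n$, and repeat.

**Theorem 5.** *Assume (C3). Let $\Theta_1,\dots,\Theta_N$ be $G$-nonexpansive and uniformly continuous on bounded sets, with $F=\bigcap_iF(\Theta_i)\ne\emptyset$. For every $s_1\in C$, Algorithm 2 converges weakly to a point of $F$, and*
$$\sum_{n\ge1}\max_i\|s_n-\Theta_is_n\|^2\le\alpha^{-3}\inf_{p\in F}\|s_1-p\|_K^2. \tag{9}$$

**Proof.** Let $i_n$ be the selected index, $\gamma_n=\alpha_n^{i_n}$ and $p\in F$. By (2) and Theorem 1,
$$\|s_{n+1}-p\|_K^2\le\|s_n-p\|_K^2-\frac{1-\gamma_n}{\gamma_n}\|s_{n+1}-s_n\|^2 .$$
Here $(1-\gamma_n)/\gamma_n\ge\alpha$ and $\|s_{n+1}-s_n\|\ge\alpha\max_i\|s_n-\Theta_is_n\|$. This proves (9) and shows that $\{s_n\}$ stays in a set $D$ as in Lemma 5.

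By (9) and uniform continuity on $D$, we have $\|\Theta_i^ms_n-s_n\|\to0$ for all $i$ and $m$. Lemma 5, applied to point masses, shows that every weak cluster point of $\{s_n\}$ lies in $F$.

The mappings $S_n=(1-\gamma_n)I+\gamma_n\Theta_{i_n}$ are $G$-nonexpansive by (C1) and fix $F$ pointwise. By Lemma 4, $\|s_n-p\|$ converges for every $p\in F$. As in Theorem 4, the weak cluster point is unique. $\square$

When (C2) holds and $C$ has an interior point, Theorem 1 makes the continuity assumptions in Theorems 2, 4 and 5 automatic.

## 3. Examples

The examples below show the limits of these results. Each uses a graph of the form (1).

**Example 1** (anchored methods can fail). Let $C=\mathbb R^2$ and $P=\{(a,b):0\le b\le a\}$, so that (C1)–(C3) hold. For a nondecreasing $1$-Lipschitz function $\psi$ with $\psi(0)=0$, put
$$\Theta(x,y)=(x-\psi(y),0).$$
An edge with difference $(a,b)$ is sent to a pair with difference $(a',0)$, where $0\le a'\le a$. Thus $\Theta$ is $G$-nonexpansive, and $F(\Theta)=\mathbb R\times\{0\}$. Let $u=(0,1)$.

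First take $\psi(y)=\frac y2+\frac y4\sin\log|y|$ for $y\neq0$. The solution of $z_t=tu+(1-t)\Theta z_t$ is
$$z_t=\big(-(1-t)\psi(t)/t,\ t\big),$$
which has no limit as $t\to0^+$. By Browder's convergence theorem [21], $\Theta$ is not nonexpansive for any inner product on $\mathbb R^2$. So the norm in Theorem 1 cannot in general be replaced by a Hilbert norm. Halpern's iteration [22], with $s_1=u$ and $s_{n+1}=\frac1{n+1}u+\frac n{n+1}\Theta s_n$, also diverges. The first coordinate of $s_n$ is
$$-\frac1n\sum_{j=1}^{n-1}j\psi(1/j)=-\frac12+\frac{\sin\log n-\cos\log n}8+o(1).$$

Next take $\psi(y)=y$, $N=1$, $s_1=u$ and $\alpha_n^1=1/2$. Algorithm 1 gives $s_n=(-1,0)+(3/4)^{n-1}(1,1)$. Its limit is not $P_{F(\Theta)}u=(0,0)$. Hence the adjacency hypothesis of [10] cannot simply be deleted from the theorem proved there.

**Example 2** (the norm can contain $\ell_1$). In $H=\mathbb R\times\ell_2$, let
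$$P=\{(t,v):\|v\|_1\le t\},\qquad C=\{(t,v):|t|\le1,\ \|v\|_1\le1\}.$$
Every $(t,v)\in C$ is joined to $(1,0)$ through $(0,v)$, so (C1)–(C3) hold. Here $K=P$ and
$$\|v\|_1\le\|(0,v)\|_K\le\sqrt2\,\|v\|_1 .$$
Thus Theorems 2, 4 and 5 cover cases in which the completion of $(K-K,\|\cdot\|_K)$ is not reflexive.

**Example 3** (a path from a point to its image is not enough). For orders on weakly compact sets, one edge between a point and its image gives a fixed point [8]. Two edges do not. Let $C$ be the product of the unit balls in $H=\ell_2\times\ell_2$, and let
$$P=\{(t,v):10^{4k}|v_k|\le t_k\text{ for all }k\}.$$
Put $r_k=10^{-6k}$ and $(Tt)_k=5\sum_{j>k}10^{4(k-j)}t_j$. With $\Phi$ from the proof of Lemma 3, define $\Theta(t,v)=(t',v')$ by
$$t_k'=(1-r_k)t_k+r_k(Tt)_k,\qquad v_k'=(1-r_k)v_k+r_k\Phi_k(v).$$
Since $\sqrt{r_k}\,(Tt)_k=5\sum_{j>k}10^{k-j}\sqrt{r_j}\,t_j$, Young's convolution inequality gives
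$$\sum_kr_k(Tt)_k^2\le\Big(\frac59\Big)^2\sum_kr_kt_k^2\le\frac12\sum_kr_kt_k^2. \tag{10}$$

By (10) and convexity of the square, $\|t'\|\le\|t\|$. If $k_0=\min I(v)$, then
$$\|v'\|^2\le\|v\|^2+\sum_kr_k\big(\Phi_k(v)^2-v_k^2\big)\le\|v\|^2+r_{k_0}\Big(\frac14+\frac1{16}-\|v\|^2\Big)\le1 .$$
So $\Theta$ is a Lipschitz self-mapping of $C$.

Along an edge with difference $(t,w)\in P$, the coordinate $\Phi_k$ changes by at most $10^{-4k}(Tt)_k$, by (4). Hence the image is an edge. Its squared length exceeds the original one by at most $\sum_kr_k(2(Tt)_k^2-t_k^2)$, which is nonpositive by (10). Thus $\Theta$ is monotone nonexpansive.

The points $(0,0)$ and $\Theta(0,0)=(0,(r_kc_k)_k)$ are both adjacent to $((10^{-2k}c_k)_k,0)\in C$. Nevertheless, $\Theta$ has no fixed point, because $\Phi$ has none.

## 4. Conclusions

For closed convex edge sets on a bounded closed convex subset of a Hilbert space with nonempty interior, the fixed point property is now characterized. It is equivalent to weak connectedness for arbitrary $G$-nonexpansive mappings, and to finite codimension of $\overline K-\overline K$ for uniformly continuous ones. For weakly connected graphs with convex edge sets, the ergodic means and the parallel iterates converge weakly from every starting point, provided that fixed points exist and the stated continuity conditions hold. We have not characterized the fixed point property when $C$ has empty interior, nor decided whether continuity can be omitted from Theorem 2 in that case.
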